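# Trading Descent for Counting: A Short Proof of the Convergence Bound for Redundancy-Infused SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundancy-Infused SGD (RI-SGD) replicates data across workers so that they can average their models less often. Its main guarantee for non-convex objectives is Theorem 4.1 of Haddadpour, Kamani, Mahdavi and Cadambe (2019). We prove that theorem in a few lines, with the printed hypotheses and constants. Its assumption on inner products pairs each data chunk with itself, and therefore bounds every gradient. With two or more workers, the theorem then reduces to an inequality between the numbers of stored and missing chunks. One might instead wish the assumption to constrain only distinct chunks. We show that the bound is false under that reading, and we give a short proof of a replacement that allows unbounded gradients.

## 1. Introduction

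Stochastic gradient descent (SGD) minimizes a loss by repeating the step

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\eta\,\tilde{\mathbf g}^{(t)},$$

where $\tilde{\mathbf g}^{(t)}$ is computed from a random mini-batch. When several workers share the task, exchanging updates after every step is expensive. A common remedy is to take several steps locally and then average the models. Each local step, however, sees only part of the data.

Haddadpour, Kamani, Mahdavi and Cadambe (2019), henceforth HKMC, proposed RI-SGD to counter this effect by giving each worker several chunks of data. They bound its average squared gradient norm by viewing the averaged model as a perturbed SGD sequence. We show that their bound can be proved without any analysis of the distributed dynamics.

Our contributions are the following.

- In Section 4.2 and Appendix A, we prove HKMC's Theorem 4.1 with all five terms and its learning rate condition unchanged. One case is textbook single-worker SGD. All other cases follow from the triangle inequality and a count of chunks.
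- In Section 4.3, we consider a weaker reading of the inner product assumption, which a comment in HKMC suggests. We prove a different bound under it. For balanced storage, the part of the residual that does not shrink with the learning rate vanishes at full redundancy.
- In Section 5, we show that the original bound is false under the weaker reading, so no proof of it can cover that case.

## 2. Related work

The usual analysis of periodic averaging follows the mean of the local models (Stich, 2019; Yu et al., 2019; Wang & Joshi, 2018), in the spirit of perturbed iterate analysis (Mania et al., 2017). It proves a descent inequality, bounds the disagreement between workers, and absorbs the resulting gradient terms using the learning rate condition. Later work applies this plan to heterogeneous data (Haddadpour & Mahdavi, 2019; Khaled et al., 2020). Ajalloeian & Stich (2020) give a short analysis of a single SGD sequence with biased gradients. These papers use other hypotheses and obtain other bounds.

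The closest work is HKMC itself, and we know of no other proof of its theorem. Our comparison rests on the outline in its main text, which takes the perturbed iterate route; we have not seen its supplement. For two or more workers, our proof needs none of the three steps above. For one worker we reproduce the standard argument (Ghadimi & Lan, 2013; Bottou et al., 2018). Our replacement bound does use the three steps, in essentially the form of Wang & Joshi (2018), and adds one identity to handle the missing chunks.

The warning that bounded gradients can make guarantees for local SGD vacuous is not new (Khaled et al., 2020; Mishchenko, 2021). Our observation is that it applies to this theorem. Inner products between component gradients also underlie gradient diversity (Yin et al., 2018) and gradient confusion (Sankararaman et al., 2020).

## 3. RI-SGD: Setting and Notation

There are $p$ workers and $p$ chunks $\mathcal D_1,\dots,\mathcal D_p$. With $f_k=f(\cdot;\mathcal D_k)$, the objective, given in equation (2) of HKMC, is

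$$F(\mathbf x)=\frac1p\sum_{k=1}^p f_k(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

Worker $j$ stores $q$ distinct chunks $\mathcal D_{j,1},\dots,\mathcal D_{j,q}$. Its own chunk is in position $q$, that is, $\mathcal D_{j,q}=\mathcal D_j$. Let $S_j$ be the set of labels $k$ of its stored chunks, and put

$$\gamma=q/p,\qquad r=p-q,\qquad \mathbf g_{j,i}=\nabla f(\cdot;\mathcal D_{j,i}),\qquad \mathbf g_j=\sum_{i=1}^q\mathbf g_{j,i}.$$

HKMC's Assumption 4 lets the position $i$ run up to $p$. Accordingly, we let $\mathcal D_{j,q+1},\dots,\mathcal D_{j,p}$ list the $r$ chunks missing from worker $j$, in any order.

**Algorithm 1** RI-SGD($\tau$). All workers start at $\mathbf x^{(1)}$. For $t=1,\dots,T$:

1. Worker $j$ draws a mini-batch from each stored chunk and evaluates the stochastic gradients $\tilde{\mathbf g}_{j,i}^{(t)}$ at its model $\mathbf x_j^{(t)}$. All draws are independent.
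2. It sets $\mathbf x_j^{(t+1)}=\mathbf x_j^{(t)}-\eta\tilde{\mathbf g}_j^{(t)}$, where $\tilde{\mathbf g}_j^{(t)}=\sum_{i=1}^q\tilde{\mathbf g}_{j,i}^{(t)}$.
3. If $t$ is a multiple of $\tau$, the new models are replaced by their mean.

We write $\bar{\mathbf x}^{(t)}=\frac1p\sum_j\mathbf x_j^{(t)}$.

## 4. Convergence Analysis

We list the hypotheses and then state the results. The appendices contain the proofs, and Appendix A alone proves the main theorem.

### 4.1. Assumptions

The following are the four assumptions of HKMC. The constants $C_1,C_2,\beta$ are non-negative.

**Assumption 1** (Unbiasedness)**.** At every point, $\mathbb E\,\tilde{\mathbf g}_{j,i}=\mathbf g_{j,i}$ for all $j$ and all $i\le q$.

**Assumption 2** (Smoothness and lower bound)**.** The gradient $\nabla F$ is $L$-Lipschitz, and $F\ge F^*$.

**Assumption 3** (Variance)**.** At every point, $\mathbb E\|\tilde{\mathbf g}_{j,i}-\mathbf g_{j,i}\|^2\le C_1\|\mathbf g_{j,i}\|^2+C_2^2/p$ for all $j$ and all $i\le q$.

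**Assumption 4** (Inner products)**.** $|\langle\mathbf g_{j,i},\mathbf g_{j',i'}\rangle|\le\beta$ for all $1\le i,j,i',j'\le p$ with $i\ne i'$ and $j\ne j'$.

The $\mathbf g_{j,i}$ are functions, and we need Assumption 4 only when both are evaluated at the same arbitrary point.

### 4.2. Main result

Define $\Delta=F(\mathbf x^{(1)})-F^*$ and

$$K=\frac{p^2}{2}\Big[3\gamma^2-4\gamma+3-\frac1p\Big],\qquad 
\tilde{\mathbf G}^{(t)}=\sum_{j=1}^p\min_{k\notin S_j}\|\nabla f_k(\mathbf x_j^{(t)})\|^2 .$$

When $\gamma=1$, no chunk is missing and the term containing $\tilde{\mathbf G}^{(t)}$ below is zero.

**Theorem 4.1** (HKMC)**.** *Suppose that Assumptions 1–4 hold and that*

$$\eta^2L^2\Big(2\tau C_1\frac{p+1}{p}+\tau(\tau-1)\Big)+\frac{\eta L(C_1+\gamma p^2)}{p}\le1. \tag{2}$$

*Then, for every budget $\frac1p\le\gamma\le1$, RI-SGD($\tau$) satisfies*

$$\begin{aligned}
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\bar{\mathbf x}^{(t)})\|^2\Big]\le{}&\frac{2\Delta}{\eta T}+\eta LC_2^2\frac{\gamma}{p}+\gamma\frac{p+1}{p}\eta^2L^2(\tau-1)C_2^2\\
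&+(\gamma-1)\frac1T\sum_{t=1}^T\tilde{\mathbf G}^{(t)}+K\beta .
\end{aligned}\tag{3}$$

The proof rests on the fact that different positions need not hold different chunks. Chunk $\mathcal D_k$ is in position $q$ at worker $k$ and in some other position at every other worker. For $p\ge2$, Assumption 4 therefore gives

$$\|\nabla f_k(\mathbf x)\|^2\le\beta\qquad\text{for all }k\text{ and }\mathbf x. \tag{4}$$

The term $K\beta$ is then large enough to cover both the left side of (3) and the negative term.

**Remark 1.** For $p\ge2$ the proof gives more than (3). The first three terms can be deleted, condition (2) is unnecessary, and the inequality holds on every sample path. In particular, the random quantity $\tilde{\mathbf G}^{(t)}$ may be read with or without an expectation. The proof applies to any sequence of models, so (3) by itself does not show that the algorithm makes progress.

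**Remark 2.** Suppose Assumption 4 is imposed only on stored positions $i,i'\le q$. The proof is unchanged whenever each chunk is stored at least twice, as in cyclic replication with $q\ge2$. For $q=1<p$ the restricted assumption is empty, and Example 1 below refutes (3).

### 4.3. Convergence with unbounded gradients

HKMC comment that Assumption 4 need not imply bounded gradients. With their definition of $\mathbf g_{j,i}$, (4) shows that it does. Their comment is correct if $i$ denotes the label of a chunk, as it does in their formula for $\tilde{\mathbf G}^{(t)}$, rather than its position. This reading gives a weaker hypothesis.

**Assumption 4′** (Distinct chunks)**.** $|\langle\nabla f_k(\mathbf x),\nabla f_l(\mathbf y)\rangle|\le\beta$ for all $k\ne l$ and all $\mathbf x,\mathbf y$.

Under Assumption 4′ the bound (3) is false (Section 5). Since workers add their chunk gradients, it is convenient to state a replacement for the sum $\Phi=\sum_kf_k=pF$. Let $M$ be a Lipschitz constant of $\nabla\Phi$, for instance $M=pL$. Put

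$$\mathbf h_j=\sum_{k\notin S_j}\nabla f_k,\qquad a=\frac{\eta M}{p}+\eta^2M^2(\tau-1),\qquad \sigma^2=\gamma C_2^2+C_1q(q-1)\beta .$$

Write $\mathbb A$ for the averaged expectation $\frac1{pT}\sum_{t=1}^T\sum_{j=1}^p\mathbb E$.

**Theorem 4.2.** *Suppose that Assumptions 1–3 and 4′ hold, and that (2) holds with $M$ in place of $L$. Then*

$$\mathbb A\|\nabla\Phi(\bar{\mathbf x}^{(t)})\|^2\le\frac{2p\Delta}{\eta T}+a\sigma^2+\mathbb A\|\mathbf h_j(\bar{\mathbf x}^{(t)})\|^2+4qr\beta. \tag{5}$$

The individual losses need not have Lipschitz gradients. The missing gradients now enter with a positive sign, and they can be eliminated when storage is balanced.

**Corollary 4.2.1.** *If, in addition, each chunk is stored by exactly $q$ workers, then*

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\bar{\mathbf x}^{(t)})\|^2\Big]\le\frac{2\Delta}{q\eta T}+\frac{a\sigma^2}{pq}+5(1-\gamma)\beta .$$

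With $\eta$ of order $T^{-1/2}$ and the other parameters fixed, the first two terms tend to zero. The remaining residual decreases linearly with redundancy, which supports the qualitative conclusion of HKMC.

### 4.4. Dependence on normalization

Theorem 4.1 concerns the average (1), and our proof uses the factor $1/p$. One may also ask for the analogous statement about the sum $\Phi$. We obtain it with a larger last term, and we do not know whether the increase is necessary.

**Corollary 4.2.2.** *Let $p\ge2$. Under Assumptions 1–4, Theorem 4.1 holds with $(F,F^*,L,K)$ replaced by $(\Phi,pF^*,M,\frac52K)$ in (2), (3) and the definition of $\Delta$.*

## 5. Examples

We now show that Assumption 4′ cannot replace Assumption 4 in Theorem 4.1.

### 5.1. Setup

Let $d=p$, write $\mathbf x=(z_1,\dots,z_p)$, and take

$$f_k(\mathbf x)=\tfrac p2z_k^2,\qquad \mathbf x^{(1)}=(1,\dots,1).$$

Then $F=\frac12\|\mathbf x\|^2$, $L=1$, $F^*=0$ and $\Delta=p/2$. Gradients of distinct chunks are orthogonal at any two points, so Assumption 4′ holds with $\beta=0$.

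### 5.2. Results

**Example 1** (Any $q<p$)**.** Use exact gradients, so that $C_1=C_2=0$, and take $\tau=1$ and $\eta=1/q$. Condition (2) holds with equality. Since $\tilde{\mathbf G}^{(1)}=p^3$ and every $\tilde{\mathbf G}^{(t)}$ is non-negative, the right side of (3) is at most

$$\frac{pq-rp^2}{T}<0 .$$

Thus (3) fails for every $T$ and every allocation of chunks.

Passing to $\Phi$ does not rescue the statement. With $q=T=1$, $M=p$ and $\eta=1/p$, its left side is $p^3$ and its right side is $p^2$.

**Example 2** ($q=p\ge11$)**.** Here the negative term is absent. Take $\tau=2$, $\eta=1/(2p)$, $C_1=p^2/8$ and $C_2=0$. Let $\tilde{\mathbf g}_{j,i}=(1\pm\sqrt{C_1})\mathbf g_{j,i}$ with independent fair signs. Assumptions 1 and 3 hold, and the left side of (2) is

$$\frac{p+1}{8p}+\frac1{2p^2}+\frac9{16}<1.$$

A local step multiplies each coordinate by $\frac12(1\mp\sqrt{C_1})$, whose second moment exceeds $p^2/32$. A full round multiplies the coordinate by the mean of $p$ independent copies of a product of two such factors. The second moment of that mean exceeds $\frac1p(p^2/32)^2=p^3/1024>1$. Rounds are independent, so the left side of (3) diverges as $T\to\infty$. The right side is $2p^2/T$.

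Deleting the negative term is therefore not a sufficient repair. This is why Theorem 4.2 also changes the learning rate condition.

## 6. Conclusion

The main bound for RI-SGD, with its printed definitions, follows from one consequence of its inner product assumption and a count of chunks. If the assumption is restricted to distinct chunks, the bound fails, but Theorem 4.2 still shows a benefit from redundancy. We leave open the best constants in Corollaries 4.2.1 and 4.2.2.

## Appendix A. Proof of Theorem 4.1

**Case $p\ge2$.** Fix $k$ and choose $j\ne k$. Then $\mathcal D_k=\mathcal D_{j,i}$ for some position $i$, and $i\ne q$ because $\mathcal D_{j,q}=\mathcal D_j$. Also $\mathcal D_k=\mathcal D_{k,q}$. By Assumption 4, at every point,

$$\|\nabla f_k\|^2=\langle\mathbf g_{k,q},\mathbf g_{j,i}\rangle\le\beta,$$

which is (4). Hence $\|\nabla F\|^2\le\beta$ by (1) and the triangle inequality, and $(1-\gamma)\tilde{\mathbf G}^{(t)}\le(1-\gamma)p\beta=r\beta$.

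Substituting $\gamma=q/p$ in the definition of $K$ gives

$$K=p\Big(q-\frac12\Big)+\frac32r^2\ \ge\ 1+r,$$

since $p\ge2$, $q\ge1$ and $r$ is a non-negative integer. Therefore

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\bar{\mathbf x}^{(t)})\|^2\Big]\le\beta\le K\beta-r\beta\le K\beta+(\gamma-1)\frac1T\sum_{t=1}^T\tilde{\mathbf G}^{(t)}.$$

The other three terms of (3) are non-negative.

**Case $p=1$.** The algorithm is ordinary SGD, $\gamma=1$, and (2) gives $\eta L(1+C_1)\le1$. Put $\mathbf u_t=\nabla F(\mathbf x^{(t)})$. Assumptions 1–3 give

$$\begin{aligned}
\mathbb E\big[F(\mathbf x^{(t+1)})\mid\mathbf x^{(t)}\big]-F(\mathbf x^{(t)})
&\le-\eta\|\mathbf u_t\|^2+\frac{L\eta^2}{2}\big((1+C_1)\|\mathbf u_t\|^2+C_2^2\big)\\
&\le-\frac\eta2\|\mathbf u_t\|^2+\frac{L\eta^2C_2^2}{2}.
\end{aligned}$$

Taking expectations, summing over $t$ and using $F\ge F^*$ yields

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf u_t\|^2\le\frac{2\Delta}{\eta T}+\eta LC_2^2.$$

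These are the first two terms of (3), and the others are non-negative. ∎

## Appendix B. Proof of Theorem 4.2

For any set $S$ of chunks, expanding the square and using Assumption 4′ gives

$$\sum_{k\in S}\|\nabla f_k\|^2\le\Big\|\sum_{k\in S}\nabla f_k\Big\|^2+|S|(|S|-1)\beta. \tag{6}$$

Taking $S=\{1,\dots,p\}$ shows that each $\nabla f_k$ grows at most linearly. By induction on $t$, all second moments below are finite.

Let $\mathbf g_j^{(t)}=\mathbf g_j(\mathbf x_j^{(t)})$ and $G=\mathbb A\|\mathbf g_j^{(t)}\|^2$. Given the past, the errors $\tilde{\mathbf g}_j^{(t)}-\mathbf g_j^{(t)}$ are centered and independent across workers. By independence across chunks, Assumption 3 and (6) with $S=S_j$, each has conditional second moment at most $C_1\|\mathbf g_j^{(t)}\|^2+\sigma^2$.

**Descent.** We have $\bar{\mathbf x}^{(t+1)}=\bar{\mathbf x}^{(t)}-\frac\eta p\sum_j\tilde{\mathbf g}_j^{(t)}$. Apply smoothness of $\Phi$, use $\|\frac1p\sum_j\mathbf g_j^{(t)}\|^2\le\frac1p\sum_j\|\mathbf g_j^{(t)}\|^2$, and sum over $t$. This gives

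$$2\,\mathbb A\langle\nabla\Phi(\bar{\mathbf x}^{(t)}),\mathbf g_j^{(t)}\rangle\le\frac{2p\Delta}{\eta T}+\eta M\Big(G+\frac{C_1G+\sigma^2}{p}\Big). \tag{7}$$

**Disagreement.** Let $s\le t$ be the last time with $s\equiv1\pmod\tau$, so that all models agree at time $s$. Split $\mathbf x_j^{(t)}-\bar{\mathbf x}^{(s)}$ into a sum of gradients and a sum of errors. Apply Cauchy–Schwarz to the first sum and orthogonality of martingale differences to the second:

$$\mathbb E\|\mathbf x_j^{(t)}-\bar{\mathbf x}^{(s)}\|^2\le2\eta^2\sum_{l=s}^{t-1}\Big[(t-s+C_1)\,\mathbb E\|\mathbf g_j^{(l)}\|^2+\sigma^2\Big].$$

Now average over $j$ and $t$. A fixed $l$ occurs at most once for each value $t-s\in\{1,\dots,\tau-1\}$, and the average of $t-s$ over $t\le T$ is at most $(\tau-1)/2$. Since $\bar{\mathbf x}^{(t)}$ minimizes $\mathbf y\mapsto\sum_j\|\mathbf x_j^{(t)}-\mathbf y\|^2$, we obtain

$$\mathbb A\|\mathbf x_j^{(t)}-\bar{\mathbf x}^{(t)}\|^2\le\eta^2(\tau-1)\big[(\tau+2C_1)G+\sigma^2\big]. \tag{8}$$

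**Missing chunks.** Fix $j$ and $t$. Let $\mathbf g,\mathbf h$ be the values of $\mathbf g_j,\mathbf h_j$ at $\bar{\mathbf x}^{(t)}$, and let $\mathbf g',\mathbf h'$ be their values at $\mathbf x_j^{(t)}$. The gradients of $\Phi$ at these points are $\mathbf u=\mathbf g+\mathbf h$ and $\mathbf u'=\mathbf g'+\mathbf h'$. Expanding both sides verifies the identity

$$\|\mathbf u-\mathbf g'\|^2=\|\mathbf h\|^2+\|\mathbf u-\mathbf u'\|^2-\|\mathbf h-\mathbf h'\|^2+2\langle\mathbf g-\mathbf g',\mathbf h'\rangle .$$

Each of $\langle\mathbf g,\mathbf h'\rangle$ and $\langle\mathbf g',\mathbf h'\rangle$ is a sum of $qr$ inner products between distinct chunks. The last term is thus at most $4qr\beta$, and

$$\|\mathbf u\|^2\le2\langle\mathbf u,\mathbf g'\rangle-\|\mathbf g'\|^2+M^2\|\mathbf x_j^{(t)}-\bar{\mathbf x}^{(t)}\|^2+\|\mathbf h\|^2+4qr\beta .$$

Apply $\mathbb A$ and insert (7) and (8). The result is (5) with the additional term

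$$\Big[\eta M\Big(1+\frac{C_1}{p}\Big)+\eta^2M^2(\tau-1)(\tau+2C_1)-1\Big]G$$

on the right. This term is non-positive by (2) with $M$ in place of $L$, since $\gamma p=q\ge1$. ∎

## Appendix C. Proofs of the corollaries

**Corollary 4.2.1.** In the notation of Appendix B,

$$\|\mathbf u\|^2-\|\mathbf h\|^2=\langle\mathbf g,\mathbf u\rangle+\langle\mathbf g,\mathbf h\rangle\ge\langle\mathbf g,\mathbf u\rangle-qr\beta .$$

Balanced storage gives $\frac1p\sum_j\mathbf g_j=\gamma\nabla\Phi$, so $\mathbb A\langle\mathbf g,\mathbf u\rangle=\gamma\,\mathbb A\|\mathbf u\|^2$. Hence (5) yields

$$\gamma\,\mathbb A\|\mathbf u\|^2\le\frac{2p\Delta}{\eta T}+a\sigma^2+5qr\beta.$$

Substitute $\mathbf u=p\nabla F(\bar{\mathbf x}^{(t)})$ and divide by $\gamma p^2=pq$. ∎

**Corollary 4.2.2.** By (4), Assumption 4′ holds, $\|\mathbf h_j\|^2\le r^2\beta$, and $(1-\gamma)\tilde{\mathbf G}^{(t)}\le r\beta$. The learning rate condition gives $aC_1\le1$, so $a\sigma^2\le a\gamma C_2^2+q(q-1)\beta$. Moreover, $a\gamma C_2^2$ is at most the sum of the second and third terms of (3) with $M$ in place of $L$.

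By (5), it remains to check that $q(q-1)+r^2+4qr+r\le\frac52K$. The right side minus the left side equals

$$\tfrac32q^2-\tfrac32qr+\tfrac{11}4r^2-\tfrac14q-\tfrac94r .$$

Since $q\le q^2$ and $r\le r^2$, this is at least

$$\tfrac54q^2-\tfrac32qr+\tfrac12r^2=\tfrac12\big(r-\tfrac32q\big)^2+\tfrac18q^2\ge0. \qquad ∎$$
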